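# On Exact Reconstruction by Random Deep Weight-Tied Autoencoders: Asymptotic Count, Phase Transition, and Poisson Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained deep weight-tied autoencoder reconstructs a typical input poorly. We ask how many inputs it reconstructs without any error. We answer this for sign activations, Gaussian weights and arbitrary widths of order $n$, when the depth $L$ tends to infinity at any rate $L=n^{o(1)}$. Firstly, below a critical depth the number concentrates around its mean, which for equal widths is $\exp\{(\kappa+o(1))\,n(2/\pi)^L\}$ with $\kappa\approx0.729$. Without tying the mean is one. Secondly, the critical depth is $\log n/\log(\pi/2)$. In a bounded window around it the number has a Poisson limit, and inputs mapped to their exact negatives first appear. Thirdly, this is twice the depth that already makes the output at any given input indistinguishable from noise.

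## 1 Introduction

Li & Nguyen (2019) determined what a random weight-tied autoencoder does to an input chosen independently of the weights. Before the last activation, the output is a signal plus Gaussian noise, and a scalar recursion gives the two strengths. They found that at large depth the decoder fails to reverse the encoder in the sense of Arora et al. (2015). This conclusion concerns one input at a time. The network might still be a perfect autoencoder on a set of inputs selected by its own weights. For trained autoencoders, fixed points are the mechanism of memorization (Radhakrishnan et al. (2020)). We count them before any training.

We take zero biases and the sign activation, which is the limit of tanh at large weight variance. The network then maps a discrete cube to itself. We address three questions:

- How many inputs are reconstructed exactly? The logarithm of their number is asymptotically a product of two signal strengths. One is given by the recursion of Li & Nguyen. The other belongs to the mirror image of the network, in which encoder and decoder exchange roles (Theorem 1).
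- At what depth does this abundance end? We locate the depth up to an additive constant and find the limit law at the transition (Section 3.1).
- Can the abundance be detected from the response to one given input? Over a whole range of depths, it cannot (Section 3.2).

To our knowledge, these fixed points have not been counted for a deep tied network, even in expectation. A given input is reconstructed with probability $2^{-(1+o(1))n_0}$, where $n_0$ is the input width, and we need joint probabilities of such events up to a factor $1+o(1)$. Like Li & Nguyen, we use the Gaussian conditioning of Bolthausen (2014). The new step is to cut the network in the middle and run its outer half as a mirror network. Both halves then behave almost typically, and the rare event is confined to a few central layers.

The closest earlier counts concern a single random matrix. Tanaka & Edwards (1980) computed the mean number of fixed points for symmetric couplings, and Addario-Berry et al. (2019) gave a rigorous treatment. Gutfreund et al. (1988) and Hwang et al. (2019) computed means for partially symmetric couplings. Our Lemma 9 is a many-input, bipartite version of the saddle point in these works. Dandi et al. (2023) and Minzer et al. (2024) used second moments to find stable states of spin glasses and random graphs. Osaulenko (2020) suggested counting the attractors of a binary autoencoder with one hidden layer. For deep autoencoders with untied Gaussian weights, Berlyand et al. (2025; 2026) study regimes with a unique stable fixed point. The decay of correlations in untied deep sign networks is known (Das et al. (2019)).

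## 2 Setting and Main Theorem

### 2.1 Setting and Assumptions

Let $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, $\ell=1,\dots,L$, be independent with i.i.d. standard Gaussian entries. An input $x_0\in\{\pm1\}^{n_0}$ is processed by
$$x_\ell=\operatorname{sgn}(W_\ell x_{\ell-1}),\qquad \hat x_L=x_L,\qquad \hat x_{\ell-1}=\operatorname{sgn}(W_\ell^\top\hat x_\ell),\tag{1}$$
and the output is $\mathsf A(x_0)=\hat x_0$. Almost surely no pre-activation vanishes. We study
$$N_+=\#\{x:\mathsf A(x)=x\},\qquad N_-=\#\{x:\mathsf A(x)=-x\}.$$
Both are even, since $\mathsf A$ is odd. We fix $\Gamma\ge1$ and assume that, as $n\to\infty$,
$$n\le n_\ell\le\Gamma n\ \text{ for all }\ell,\qquad L\to\infty,\qquad L=n^{o(1)}.$$
The widths are otherwise arbitrary, so bottlenecks are allowed. Put $\alpha_\ell=n_\ell/n_{\ell-1}$ and $\lambda=2/\pi$.

### 2.2 Main Theorem

To see what to expect, take equal widths and $L=2h$. Layers $h+1,\dots,L$ form a tied autoencoder that sends $x_h$ to $\hat x_h$. A fixed point of $\mathsf A$ corresponds to a pair for which the independent tied autoencoder with weights $W_h^\top,\dots,W_1^\top$ sends $\hat x_h$ back to $x_h$. Let $p_h(x,\cdot)$ be the law of the output at depth $h$. It depends only on inner products, so
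$$\mathbb EN_+=\sum_{x,\hat x}p_h(x,\hat x)\,p_h(\hat x,x)=1+\chi^2\big(p_h(x,\cdot)\,\|\,\text{uniform}\big).\tag{2}$$
If the output bits were independent, each with correlation $\mu$ to its input bit, this would equal $(1+\mu^2)^n\approx e^{n\mu^2}$. The theorem confirms this guess and shows that the mean is the typical value.

Let $F_\alpha(m)=\operatorname{erf}(m\sqrt{\alpha/\pi})$ and define
$$\mu_L=1,\quad\mu_{\ell-1}=F_{\alpha_\ell}(\mu_\ell),\qquad\nu_0=1,\quad\nu_\ell=F_{1/\alpha_\ell}(\nu_{\ell-1}),$$
$$t=n_h\,\mu_h\,\nu_h,\qquad h=\lfloor L/2\rfloor .$$
One has $t\asymp n\lambda^L$.

**Theorem 1.** *Under the assumptions of Section 2.1:*

*(a) $\log\mathbb EN_\pm=\pm t+o(1+t)$.*

*(b) If $t\to\infty$, then $N_+/\mathbb EN_+\to1$ in probability, and $\mathbb P\{N_-=0\}\to1$.*

*(c) If $t\to t_\infty\in[0,\infty)$, then $(N_+/2,\,N_-/2)$ converges in law to a pair of independent Poisson variables with means $e^{t_\infty}/2$ and $e^{-t_\infty}/2$.*

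The proof is in Appendix A.

*Remark 2.* Inserting the sign activation into the recursion of Li & Nguyen gives $\mu_\ell=\sqrt{\pi/2}\,\sigma_{W,\ell}\gamma_{\ell+1}$ in their notation. The sequence $\nu$ is the same recursion with the widths reversed.

*Remark 3.* Fix the weights and replace $\operatorname{sgn}(u)$ by $\tanh(\sigma u)$. As $\sigma\to\infty$, this network converges in $C^1$, near each vertex $x$ of the cube, to the constant $\mathsf A(x)$. It therefore has at least $N_+$ attracting fixed points for all large $\sigma$. We make no claim for $\sigma$ fixed as $n\to\infty$.

## 3 Consequences at Large Depth

### 3.1 Phase Transition in the Depth

Let $L_*=\log n/\log(\pi/2)$, so that $t\asymp\lambda^{L-L_*}$. For equal widths,
$$t=(\kappa+o(1))\,n\lambda^L,\qquad\kappa=\lim_{\ell\to\infty}\big(\lambda^{-\ell}F_1^{\circ\ell}(1)\big)^2\approx0.729 .$$

**Below the transition.** If $L_*-L\to\infty$, then with high probability $e^{(1+o(1))t}$ inputs are reconstructed and none is negated.

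**At the transition.** If $L-L_*$ is bounded, both counts are of order one. The probability that no input is reconstructed is $\exp(-e^t/2)+o(1)$.

**Above the transition.** If $L-L_*\to\infty$, both Poisson means are $1/2$. The network then has no preference for reconstruction over negation.

The theorem includes the order of limits used by Li & Nguyen. For each $\eta>0$ there is $L_0$ such that, for each fixed $L\ge L_0$ and all large $n$, we have $|\log N_+-t|\le\eta t$ with probability at least $1-\eta$. Otherwise counterexamples with $L\to\infty$ and $n\ge e^L$ would contradict Theorem 1. At large fixed depth, $N_+$ is thus exponential in the width.

### 3.2 Exact Reconstruction Without Approximate Inference

**Corollary 4.** *Take equal widths and $L=\lfloor aL_*\rfloor$ with $1/2<a<1$. For every given input $x$, the law of $\mathsf A(x)$ is within $o(1)$ of uniform in total variation. Nevertheless $\log N_+\asymp n^{1-a}$ with high probability.*

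*Proof.* At depth $2L$ we have $t\to0$, so Theorem 1(a) shows that the divergence in (2) tends to zero. The second claim follows from Theorem 1(a,b) at depth $L$. ∎

### 3.3 Comparison with the Shallow and Untied Cases

For $L=1$ the network is a bidirectional associative memory (Kosko (1988)). A maximizer of $\langle y,W_1x\rangle$ gives a fixed point, and $N_-=0$ because $\langle x,W_1^\top\operatorname{sgn}(W_1x)\rangle>0$. Neither argument extends to deep networks. By Theorem 1, both conclusions still hold with high probability at large depths below the transition, and each fails with probability bounded away from zero from the transition on.

If the decoder has independent weights, each output is uniform and $\mathbb EN_\pm=1$ at every depth. The abundance of fixed points is entirely an effect of tying.

## 4 Discussion

Theorem 1 does not cover small fixed depths or smooth activations at finite variance. It also excludes widths $n_\ell=\alpha^\ell n$ with $\alpha\ne1$. There $F_\alpha$ acquires a positive fixed point when $\alpha>\pi^2/4$, and $F_{1/\alpha}$ does so when $\alpha<4/\pi^2$. We expect both values to be transitions for $N_+$. The second would be a transition of compressing networks that the forward recursion does not detect.

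## A Proof of Theorem 1

### A.1 Definitions and Notations

We fix an integer $k\ge1$ and take $n$ large. Constants $c,C>0$ depend only on $\Gamma$, $k$ and their subscripts. The *overlap* $x\cdot y$ is $\langle x,y\rangle$ divided by the dimension. Bounds on overlaps refer to absolute values. Standard facts (F1)–(F4) are stated in Appendix B.

For $m\in(0,1]$ we have $F_\alpha(m)=\lambda\sqrt\alpha\,m\,e^{-O(m^2)}\le\lambda\sqrt\alpha\,m$. Any product of consecutive $\alpha_\ell$ lies in $[1/\Gamma,\Gamma]$. Hence $\mu_\ell\asymp\lambda^{L-\ell}$, $\nu_\ell\asymp\lambda^\ell$, and
$$\lambda^{j-i}\sqrt{n_in_j}\,\nu_i\mu_j=(1+o(1))\,t\qquad\text{if }i,j=L/2+O(1).\tag{3}$$
Set $\delta=\lambda^{2L/5}+n^{-2/5}$. Then
$$1+t+\log L\ll n\delta^2\ll n\lambda^{3L/4}+\sqrt n,\qquad L\sqrt\delta\to0.\tag{4}$$

**Loops.** A *loop* of sign $\varsigma\in\{\pm1\}$ is a sequence of sign vectors $(x_\ell,\hat x_\ell)_{\ell=0}^L$ with $\hat x_L=x_L$ and $\hat x_0=\varsigma x_0$. It is *realized* if (1) holds, so $N_\varsigma$ counts realized loops. Its *profile* is the sequence $m_\ell=x_\ell\cdot\hat x_\ell$. Put $\bar m_\ell=\varsigma\nu_\ell$ for $\ell\le L/2$ and $\bar m_\ell=\mu_\ell$ otherwise. The loop and its profile are *regular* if $\max_\ell|m_\ell-\bar m_\ell|\le\delta$.

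Let $d(x,x')=(1-|x\cdot x'|)/2$ and $d_*=\lambda^{3L/2}$, and let $d_0$ be a small constant chosen in Section A.7. A matrix $W$ *expands at* $x$ if
$$d(\operatorname{sgn}Wx,\operatorname{sgn}Wx')\ge d(x,x')^{2/3}\quad\text{whenever }d_*\le d(x,x')\le d_0 .$$
A loop is *expanding* if $W_\ell$ expands at $x_{\ell-1}$ and $W_\ell^\top$ expands at $\hat x_\ell$ for all $\ell\in\mathcal I=[2L/5+2,\,3L/5-2]$. Two loops are *separated* if all their corresponding vectors have $d\ge d_*$.

**Tuples.** A *tuple* consists of $k$ loops of prescribed signs $\varsigma_1,\dots,\varsigma_k$. At layer $\ell$ it is a matrix $Z_\ell=(X_\ell,\hat X_\ell)$ with columns $x_\ell^a$ and $\hat x_\ell^a$. Overlaps between different loops are *cross overlaps*. The tuple is *$\epsilon$-orthogonal* if they are at most $\epsilon$ at all layers. The vector $\zeta_\ell$ lists
$$q_{ab}=\sqrt{n_\ell}\,x^a_\ell\cdot x^b_\ell,\quad\hat q_{ab}=\sqrt{n_\ell}\,\hat x^a_\ell\cdot\hat x^b_\ell\quad(a<b),\qquad r_{ab}=\sqrt{n_\ell}\,\hat x^a_\ell\cdot x^b_\ell\quad(a\ne b).$$
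The tuple is realized with probability $\prod_\ell K_\ell$, where
$$K_\ell=\mathbb P\{\operatorname{sgn}(W_\ell X_{\ell-1})=X_\ell,\ \operatorname{sgn}(W_\ell^\top\hat X_\ell)=\hat X_{\ell-1}\}.$$
Let $K^a_\ell$ be the same probability for loop $a$ alone. By invariance under signed permutations, it depends only on the profile. Put
$$\bar K_\ell=2^{k(n_{\ell-1}+n_\ell)}K_\ell,\qquad R_\ell=K_\ell\Big/\prod_aK_\ell^a .$$

**Cuts.** For $i<j$, define a law $\mathbb Q_{ij}$ on tuples as follows.

1. Draw $\hat X_i,Z_{i+1},\dots,Z_{j-1},X_j$ uniformly, independently of each other and of the weights.
2. Feed $X_j$ through the tied network $W_{j+1},\dots,W_L$ to obtain $Z_j,\dots,Z_L$.
3. Decode $\hat X_i$ down to layer $0$, set $x_0^a=\varsigma_a\hat x_0^a$, and encode up to layer $i$.

Up to signs, step 3 feeds $\hat X_i$ through the tied network $W_i^\top,\dots,W_1^\top$. Comparing the probability of a tuple under $\mathbb Q_{ij}$ with $\prod_\ell K_\ell$ gives
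$$\mathbb E\,\#\{\text{realized tuples with }\mathcal P\}=\mathbb E_{\mathbb Q_{ij}}\Big[\prod_{i<\ell\le j}\bar K_\ell\,;\ \mathcal P\Big]\tag{5}$$
for any property $\mathcal P$ of the tuple and the weights $W_\ell$, $\ell\notin(i,j]$. The *central cut* of fixed length $J$ has $i=\lfloor(L-J)/2\rfloor$ and $j=i+J$. For it we write $\varrho=\lambda^J$.

### A.2 Outline of the Proof of Theorem 1

The theorem follows from four propositions.

**Proposition 5.** *For fixed $\epsilon>0$, each of the following has expectation at most $e^{-c_\epsilon n}$:*

*(a) the number of realized loops with $\max_\ell|m_\ell-\bar m_\ell|>\epsilon$;*

*(b) the number of realized tuples of expanding, pairwise separated loops that are not $\epsilon$-orthogonal.*

**Proposition 6.** *Theorem 1(a) holds, and the expected number of irregular realized loops is at most $e^{-cn\delta^2}$.*

**Proposition 7.** *The expected number of realized $5\delta$-orthogonal tuples of regular loops, not all of which are expanding, is at most $e^{-n\delta^2}$.*

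**Proposition 8.** *For each $\eta>0$ there is $\epsilon>0$ such that the following holds for large $n$, for $\epsilon'\in\{5\delta,\epsilon\}$ and for any $k$ regular profiles. The expected number of realized $\epsilon'$-orthogonal tuples with these profiles is within a factor $1\pm\eta$ of the product of the expected numbers of realized loops with each profile.*

Section A.3 estimates the layers inside a cut, and Section A.4 those outside. Sections A.5–A.8 prove the propositions, and Section A.9 combines them.

### A.3 One Layer

Let $M_\varrho(u,\cdot)$ and $E_\alpha(u,\cdot)$ be the densities of $\mathcal N(\varrho u,1-\varrho^2)$ and $\mathcal N(\lambda\sqrt\alpha\,u,1)$ with respect to $\mathcal N(0,1)$. Define
$$\mathcal G_\alpha(\zeta,\zeta')=\prod_{a<b}E_\alpha(q_{ab},q'_{ab})\,E_{1/\alpha}(\hat q'_{ab},\hat q_{ab})\prod_{a\ne b}M_\lambda(r_{ab},r'_{ab}).$$
The *type* of $Z_\ell$ lists the row averages of all products of its columns. The overlaps are among these coordinates, and any row average is affine in the type. Let $\tau$ consist of $\alpha_\ell$ and the types of $Z_{\ell-1}$ and $Z_\ell$.

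**Lemma 9.** *There is $\epsilon_0>0$ with the following property. Suppose that the cross overlaps at layers $\ell-1,\ell$ are at most $\epsilon_0$, and that $m^a_{\ell-1}m^a_\ell\ge-1/2$ for all $a$. Write $\zeta=(\zeta_{\ell-1},\zeta_\ell)$.*

*(a) We have $K_\ell>0$. For bounded Lipschitz functions $\mathsf b,\mathsf B$ independent of $n$,*
$$\log R_\ell=\mathsf b(\tau)+\langle\zeta,\mathsf B(\tau)\zeta\rangle+O(n^{-c}).$$

*(b) If all overlaps at the two layers are at most $\epsilon\le\epsilon_0$, then*
$$\log R_\ell=\log\mathcal G_{\alpha_\ell}(\zeta)+O\big(\epsilon(1+|\zeta|^2)+n^{-c}\big).\tag{6}$$
*If moreover $k=1$, then with $u_\ell=\sqrt{n_\ell}\,m_\ell$,*
$$\log\bar K_\ell=\log M_\lambda(u_{\ell-1},u_\ell)+O\big(\epsilon(1+u_{\ell-1}^2+u_\ell^2)+n^{-c}\big).\tag{7}$$
*Consequently $\bar K_\ell\le Ce^{Cn\epsilon^2}$ for every $k$.*

*Proof.* Write $(X,\hat X)=Z_{\ell-1}$, $(Y,\hat Y)=Z_\ell$, $W=W_\ell$, $\alpha=\alpha_\ell$ and $\mathsf n=n_{\ell-1}$. A subscript $i$ denotes a row, and $\operatorname{Av}$ the average over rows.

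**Step 1: conditioning.** Put
$$S=\frac{X^\top X}{\mathsf n},\quad T=\frac{\hat Y^\top\hat Y}{n_\ell},\quad G=\frac{WX}{\sqrt{\mathsf n}},\quad H=\frac{W^\top\hat Y}{\sqrt{n_\ell}},\quad\Xi=\frac{\hat Y^\top G}{\sqrt{n_\ell}}=\frac{H^\top X}{\sqrt{\mathsf n}}.$$
With $P$ denoting projection on a column space, $P_{\hat Y}WP_X$, $P_{\hat Y}^\perp WP_X$ and $P_{\hat Y}WP_X^\perp$ are independent. Hence $G$ and $H$ are independent given $\Xi$, and
$$K_\ell=\int_{\mathbb R^{k\times k}} p_1p_2/p_0 .$$
Here $p_0$ is the density of $\Xi$, and $p_1,p_2$ are its densities on the events $\{\operatorname{sgn}G=Y\}$ and $\{\operatorname{sgn}H=\hat X\}$.

Define $\Lambda_s(A)=\mathsf n^{-1}\log\int e^{\sqrt{\mathsf n}\langle A,\xi\rangle}p_s(\xi)\,d\xi$. With $\mathcal L(S,v,y)=\log\mathbb E[e^{\langle v,g\rangle};\operatorname{sgn}g=y]$ for $g\sim\mathcal N(0,S)$, we have
$$\Lambda_0=\tfrac12\operatorname{tr}(A^\top TAS),\quad\Lambda_1=\alpha\operatorname{Av}\mathcal L(S,A^\top\hat Y_i/\sqrt\alpha,Y_i),\quad\Lambda_2=\operatorname{Av}\mathcal L(T,AX_i,\hat X_i).$$
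These formulas are smooth in $(A,\tau)$, also for $\tau$ slightly outside the set of types of probability distributions. By (F1), the Hessians $\Sigma_s=\nabla^2\Lambda_s$ satisfy $0\prec\Sigma_1,\Sigma_2\preceq\Sigma_0$ on that set.

**Step 2: the saddle point.** We seek a critical point of
$$\Theta(A,B)=\Lambda_1(A)+\Lambda_2(B)-\Lambda_0(A+B).$$
For $k=1$ this means solving $(\Lambda_1')^{-1}(z)+(\Lambda_2')^{-1}(z)-z=0$. The range of $\Lambda_1'$ is $\mathbb R$ if $|m_\ell|<1$, and otherwise the open half-line of sign $m_\ell$. The same holds for $\Lambda_2'$ and $m_{\ell-1}$, so the ranges intersect. On the intersection, the left side has derivative at least $1$ and runs from $-\infty$ to $\infty$. There is thus a unique solution.

For general $k$, call $\tau$ *decoupled* if its cross overlaps vanish. For such $\tau$, take $A$ and $B$ diagonal, with the scalar solutions as entries. The mean $\bar G_{ia}$ of $G_{ia}$, after conditioning and tilting, is an odd function of $(Y_{ia},\hat Y_{ia})$. It is therefore a linear combination of these two signs, with coefficients independent of $i$. So for $a\ne b$,
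$$\frac{\partial\Lambda_1}{\partial A_{ab}}=\sqrt\alpha\operatorname{Av}\hat Y_{ia}\bar G_{ib}=0,\qquad\frac{\partial\Lambda_1}{\partial S_{ab}}=\alpha\operatorname{Av}\bar G_{ia}\bar G_{ib}=0.\tag{8}$$
The corresponding off-diagonal derivatives of $\Lambda_2$ and $\Lambda_0$ vanish too. Hence $(A,B)$ is critical.

It is also nondegenerate. A null vector $(A',B')$ of the Hessian gives $z=\Sigma_1A'=\Sigma_2B'=\Sigma_0(A'+B')$. Then $(\Sigma_1^{-1}+\Sigma_2^{-1}-\Sigma_0^{-1})z=0$, which forces $z=0$.

By the implicit function theorem, the critical point extends smoothly to a neighborhood of the compact set of decoupled probability types satisfying the hypothesis. For small $\epsilon_0$, this neighborhood contains all $\tau$ in the lemma, together with the segments used in the Taylor expansions below. Let $\Psi(\tau)$ be the critical value.

**Step 3: the prefactor.** Tilt $p_1,p_2,p_0$ by $A,B,A+B$ and normalize. The resulting densities $\tilde p_s$ have a common mean, which we move to the origin, and covariances $\Sigma_s$. We have exactly
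$$K_\ell=e^{\mathsf n\Psi}\int\tilde p_1\tilde p_2/\tilde p_0 .$$

Under the first tilt, the rows $G_i$ are independent, with laws in a compact family of nondegenerate log-concave laws. Their characteristic functions are bounded by $(1+c|v|^2)^{-1/2}$. This follows from compactness for bounded $v$, and for large $v$ because their one-dimensional marginals have bounded unimodal densities.

Since $T\succeq I/2$, for any matrix $V$ at least a fraction $1/(4k)$ of the rows satisfy $|V^\top\hat Y_i|\ge|V|/2$. The characteristic function of $\tilde p_1$ is thus bounded by $(1+c|V|^2/n)^{-cn}$. Fourier inversion and a third-order expansion give $\|\tilde p_1-\phi_{\Sigma_1}\|_\infty\le Cn^{-1/2}$, where $\phi_\Sigma$ is the centered Gaussian density. The same holds for $\tilde p_2$, and $\tilde p_0=\phi_{\Sigma_0}$.

By (F1), $\tilde p_s/\tilde p_0$ is log-concave. It is bounded above and below on the unit ball, hence at most $Ce^{C|\xi|}$ everywhere. The integrand is therefore at most $Ce^{-c|\xi|^2}$. Splitting the integral at a small multiple of $\sqrt{\log n}$ gives
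$$K_\ell=(1+O(n^{-c}))\,\mathsf a(\tau)\,e^{\mathsf n\Psi(\tau)},\qquad\mathsf a=\int\phi_{\Sigma_1}\phi_{\Sigma_2}/\phi_{\Sigma_0}.\tag{9}$$
The function $\mathsf a$ is smooth and positive.

**Step 4: claim (a).** Let $\Delta=\Psi-\sum_a\Psi^a$, where $\Psi^a$ is the critical value for loop $a$ alone. Then $\Delta=0$ at decoupled $\tau$. To differentiate a critical value, we may hold $(A,B)$ fixed. For diagonal $A,B$, the function $\Theta$ equals the sum of the one-loop functions once the arguments $S,T$ are replaced by $I$. The derivatives in these arguments vanish by (8). So $\nabla\Delta=0$ at decoupled $\tau$. By Taylor's formula, $\Delta$ is a quadratic form in the cross overlaps with smooth coefficients. Now (9) gives (a).

**Step 5: claim (b).** Near $(S,v)=(I,0)$,
$$\mathcal L=-k\log2+\sqrt\lambda\,\langle y,v\rangle+\frac{1-\lambda}2|v|^2+\sum_{a<b}\Big(\lambda y_ay_bS_{ab}-\frac{\lambda^2}2S_{ab}^2\Big)+\cdots .$$
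Second-order terms with disjoint indices vanish by independence. The remaining ones are multiples of $y_bS_{ab}v_a$ and $y_by_cS_{ab}S_{ac}$, with $a,b,c$ distinct. After averaging over rows, these carry an additional overlap.

Use primes for layer $\ell$, and include the diagonal entries in $r,r'$. To second order in $A$, $B$ and all overlaps, whatever the other coordinates of $\tau$,
$$\begin{aligned}\Theta={}&-(1+\alpha)k\log2+\frac1{\mathsf n}\sum_{a<b}\log\big[E_\alpha(q_{ab},q'_{ab})E_{1/\alpha}(\hat q'_{ab},\hat q_{ab})\big]\\&+\sqrt{\lambda/\mathsf n}\,\big(\langle A,r'\rangle+\langle B,r\rangle\big)-\frac\lambda2\big(|A|^2+|B|^2\big)-\langle A,B\rangle .\end{aligned}$$
The critical value of the second line is
$$\frac{2\lambda\langle r,r'\rangle-\lambda^2(|r|^2+|r'|^2)}{2\mathsf n(1-\lambda^2)}.$$
When all overlaps vanish, $\Sigma_0=I$ and $\Sigma_1=\Sigma_2=(1-\lambda)I$, so $\mathsf a=(1-\lambda^2)^{-k^2/2}$. These expressions match the exponent and prefactor of $\prod_{a,b}M_\lambda(r_{ab},r'_{ab})$. This proves (7). It also identifies $\mathsf b$ and $\mathsf B$ at zero overlaps, so (6) follows from their Lipschitz continuity. ∎

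### A.4 Two Inputs

Feed two inputs, possibly equal and independent of the weights, through (1) at any depth. Let $f(u)=\lambda\arcsin u$ and
$$\theta_\ell=|x_\ell\cdot x'_\ell|,\qquad\hat\theta_\ell=|\hat x_\ell\cdot\hat x'_\ell|,$$
$$\rho_\ell=\max(|x'_\ell\cdot\hat x_\ell|,|x_\ell\cdot\hat x'_\ell|),\qquad s_\ell=\max(\rho_\ell,|m_\ell|,|m'_\ell|).$$

**Lemma 10.** *There are errors $\varepsilon_\ell,\hat\varepsilon_\ell\ge0$, adapted to the sign vectors in their order of computation and each satisfying $\mathbb E[e^{cn\varepsilon^2}\mid\text{past}]\le2$, such that*
$$\theta_\ell\le f(\theta_{\ell-1})+\varepsilon_\ell,\tag{10}$$
$$|m_{\ell-1}-F_{\alpha_\ell}(m_\ell)|\le\hat\varepsilon_\ell,\tag{11}$$
$$s_{\ell-1}\le\tfrac34\sqrt{\alpha_\ell}\,s_\ell+\hat\varepsilon_\ell,\qquad\rho_{\ell-1}\le\tfrac34\sqrt{\alpha_\ell}\,\rho_\ell+C\theta_{\ell-1}+\hat\varepsilon_\ell,\tag{12}$$
$$\hat\theta_{\ell-1}\le f(\hat\theta_\ell)+C\min(s_\ell,\ \rho_\ell+\theta_{\ell-1})+\hat\varepsilon_\ell.\tag{13}$$

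*Proof.* Inequality (10) follows from (F2) and (F3).

For a decoder step, write $x,x',\hat x,\hat x'$ for layer $\ell-1$ and $y,y',\hat y,\hat y'$ for layer $\ell$, and put $\alpha=\alpha_\ell$. Given the past, $W=W_\ell$ is Gaussian conditioned on $\operatorname{sgn}Wx=y$ and $\operatorname{sgn}Wx'=y'$. Let $x_\pm=(x\pm x')/2$, $y_\pm=(y\pm y')/2$ and $e_\pm=x_\pm/|x_\pm|$, omitting any term with $x_\pm=0$. Define $\psi_\pm\in[0,\pi/2]$ by $\sin^2\psi_\pm=x_\pm\cdot x_\pm$. Then $|\psi_+-\psi_-|=\arcsin\theta_{\ell-1}$.

The rows of $(We_+,We_-)$ are independent planar Gaussians conditioned on wedges. For $i$ in the support of $y_\pm$, the wedge has half-angle $\psi_\pm$ about the corresponding coordinate axis. The radius keeps its Rayleigh law, so
$$\mathbb E\,We_\pm=\sqrt{\pi/2}\,\frac{\sin\psi_\pm}{\psi_\pm}\,y_\pm .$$
On the orthogonal complement of $e_+,e_-$, the matrix $W$ acts as an independent Gaussian matrix $\tilde W$. With $g=\tilde W^\top\hat y/\sqrt{n_\ell}$,
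$$\frac{W^\top\hat y}{\sqrt{n_\ell}}=g+\sum_\pm\beta_\pm x_\pm+\sum_\pm\omega_\pm e_\pm,\qquad\beta_\pm=\sqrt{\frac{\pi\alpha}2}\,\frac{y_\pm\cdot\hat y}{\psi_\pm}.$$
Here $\omega_\pm=\langle(W-\mathbb EW)e_\pm,\hat y\rangle/\sqrt{n_\ell}-\langle g,e_\pm\rangle$ is sub-Gaussian with an absolute constant.

If $|\omega_\pm|\le z$, deleting the last sum can change a sign in the support of $x_\pm$ only where the remaining terms have modulus at most $z/|x_\pm|$. By (F3), there are at most $3z\sqrt{n_{\ell-1}}$ such coordinates, except with probability $e^{-2z^2}$. After the deletion the coordinates are independent. Up to errors of the stated kind, we may therefore replace each overlap by its mean after deletion.

The mean of $x_\pm\cdot\hat x$ is $b_\pm=\mathcal F(\psi_\pm,\,y_\pm\cdot\hat y)$, where
$$\mathcal F(\psi,z)=\sin^2\psi\,\operatorname{erf}\Big(\frac{\sqrt{\pi\alpha}\,z}{2\psi}\Big),\qquad|\partial_z\mathcal F|\le\sqrt\alpha\,\frac{\sin^2\psi}\psi\le\frac34\sqrt\alpha,\qquad|\partial_\psi\mathcal F|\le2 .$$
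Since $|u|+|v|=\max(|u+v|,|u-v|)$, we obtain
$$|b_+|+|b_-|\le\tfrac34\sqrt\alpha\,s_\ell,\qquad|b_+-b_-|\le\tfrac34\sqrt\alpha\,\rho_\ell+C\theta_{\ell-1}.$$
The means $b'_\pm$ of $x_\pm\cdot\hat x'$ obey the same bounds, with $|b'_++b'_-|$ in the second. This gives (12).

By (F2), the mean of $\hat x\cdot\hat x'$ is within $f(\hat\theta_\ell)$ of $\sum_\pm b_\pm b'_\pm/\sin^2\psi_\pm$. This sum has modulus at most $|b_+|+|b_-|$. Since $\sin^2\psi_\pm=\frac12+O(\theta_{\ell-1})$, its modulus is also at most $C(\theta_{\ell-1}+|b_+-b_-|+|b'_++b'_-|)$. This gives (13).

For equal inputs, $\psi_+=\pi/2$ and $\mathcal F(\pi/2,\cdot)=F_\alpha$, which gives (11). Inequality (11) is asserted, and used, only in this single-input case. ∎

**Corollary 11.** *Under $\mathbb Q_{ij}$:*

*(a) Each loop satisfies $\mathbb E\exp\{cn(m_\ell-m_\ell^\circ)^2\}\le2$, where $m^\circ_\ell$ is $\varsigma\nu_\ell$, $0$ or $\mu_\ell$ according as $\ell\le i$, $i<\ell<j$ or $\ell\ge j$.*

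*(b) For $\epsilon\le1/2$, the tuple fails to be $\epsilon$-orthogonal with probability at most $CLe^{-cn\epsilon^2}$. Also $\mathbb E[e^{c|\zeta_\ell|^2};\ \frac12\text{-orthogonal}]\le2$.*

*Proof.* Inside the cut, use (F3). Outside, apply Lemma 10 to the two tied networks. Since $F_\alpha$ is $\lambda\sqrt\alpha$-Lipschitz, iterating (11) bounds $|m_\ell-m_\ell^\circ|$ by a combination of errors with deterministic nonnegative coefficients of sum at most $C$. Jensen's inequality gives (a).

We have $f(u)\le2u/3$ on $[0,1/2]$, and $\hat\theta=\rho=\theta$ at the code layer. By (10), (12) and (13), a cross overlap is bounded by such a combination of errors and the input overlap, provided the earlier cross overlaps are at most $1/2$. This gives the second claim of (b). Applied to the first overlap exceeding $\epsilon$, it gives the first claim. ∎

### A.5 Proof of Proposition 5

**Step 1.** For a given pair of inputs, Lemma 10 yields
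$$\mathbb P\Big\{\sum_\ell(\varepsilon_\ell^2+\hat\varepsilon_\ell^2)>C_0\Big\}\le4^Le^{-cC_0n}.$$
There are at most $2^{k\Gamma n}$ tuples of inputs. For large $C_0$, the expected number containing such a pair (an input may be paired with itself) is at most $e^{-n}$. Discard them. For each remaining tuple, the pigeonhole principle gives $\lfloor\sqrt L\rfloor$ consecutive layers in $\mathcal I$ on which all errors are $O(L^{-1/4})$.

**Step 2.** We work on these layers. By (12), $s_\ell=O(L^{-1/4})$ after $O(\log L)$ decoder steps.

In case (b), separation and expansion bring the distance between two encoder trajectories from at least $d_*$ to more than $d_0$ in $O(\log L)$ steps. By strict convexity, $f(u)\le(1-c)u$ on $[0,1-2d_0]$. So (10) gives $\theta_\ell=O(L^{-1/4})$ after $O(\log L)$ further steps, and this bound persists. The same argument with (13) applies to $\hat\theta_\ell$, once $s_\ell$ is small.

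In both cases, there is $\ell\in\mathcal I$ such that all overlaps at layers $\ell-1$ and $\ell$ are $O(L^{-1/4})$.

**Step 3.** For this $\ell$, Lemma 9(b) gives $\bar K_\ell\le e^{o(n)}$. Apply (5) with the cut $(\ell-1,\ell)$, for which $m^\circ-\bar m=O(\delta)$. By Corollary 11, the deviation in (a) or (b) has probability at most $CLe^{-c_\epsilon n}$. Summing over $\ell$ completes the proof. ∎

### A.6 Proof of Proposition 6

Take $k=1$ and the central cut with $J$ large. Let $\Pi=\prod_{i<\ell\le j}\bar K_\ell$, and let $\mathcal S$ be the event that $|m_\ell|\le\epsilon$ for $i\le\ell\le j$. By Proposition 5(a), loops outside $\mathcal S$ contribute at most $e^{-c_\epsilon n}$ to $\mathbb EN_\varsigma$.

**Step 1.** The variables $u_\ell$, $i<\ell<j$, are independent normalized binomials, independent of $(u_i,u_j)$. Let $\gamma$ denote standard Gaussian measure, and let $p\in\{1,1+\epsilon\}$. By (7) and Stirling's formula, when $|m_i|,|m_j|\le\epsilon$,
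$$\mathbb E[\Pi^p1_{\mathcal S}\mid u_i,u_j]=\int\prod_{i<\ell\le j}M_\lambda(u_{\ell-1},u_\ell)\ e^{O(\epsilon)\sum_{\ell=i}^j(1+u_\ell^2)}\,d\gamma(u_{i+1},\dots,u_{j-1}).$$
The integral is over the lattice cells allowed by $\mathcal S$.

On the whole space, $\prod M_\lambda\,d\gamma$ is $M_\varrho(u_i,u_j)$ times a Gaussian probability measure. Its mean is linear in $(u_i,u_j)$, and its covariance depends only on $J$. For small $\epsilon$, the integral is therefore at most
$$M_\varrho(u_i,u_j)\exp\{C_J\epsilon(1+u_i^2+u_j^2)\}.$$
If $|m_i|,|m_j|\le\delta$, the domain has Gaussian probability $1-o(1)$. Jensen's inequality then gives the matching lower bound with $-C_J$. Choose $\epsilon$ so that $C_J\epsilon\le\varrho^2$.

**Step 2.** We have $\log M_\varrho(u,v)=\varrho uv+O(\varrho^2(1+u^2+v^2))$. Write
$$u_i=\varsigma\sqrt{n_i}\,\nu_i+w,\qquad u_j=\sqrt{n_j}\,\mu_j+w'.$$
Both deterministic parts are $O(\sqrt{t/\varrho})$. By (3), both bounds of Step 1 take the form
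$$\exp\{\varsigma t+O(\sqrt\varrho)(1+t+w^2+w'^2)\}.$$
By Corollary 11(a), $w$ and $w'$ are sub-Gaussian with constants independent of $J$, and $|m_i|,|m_j|\le\delta$ with probability $1-o(1)$. Taking expectations, with Jensen's inequality for the lower bound, gives
$$\log\mathbb E_{\mathbb Q_{ij}}[\Pi^p;\mathcal S]=\varsigma t+O(\sqrt\varrho)(1+t).\tag{14}$$
Take $p=1$ and use (5). Since $J$ is arbitrarily large and $t=o(n)$, Theorem 1(a) follows.

**Step 3.** Fix one such pair $(J,\epsilon)$. For the central cut, $m^\circ-\bar m=o(\delta)$. So the loop is irregular with probability at most $CLe^{-cn\delta^2}$ under $\mathbb Q_{ij}$. Hölder's inequality, (14) with $p=1+\epsilon$, and (4) give the second claim. ∎

### A.7 Proof of Proposition 7

Fix $x$. At most $2\exp\{\Gamma ns\log(e/s)\}$ vectors $x'$ have $d(x,x')=s$. Up to a global sign, the images of $x$ and $x'$ differ independently in each coordinate with probability
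$$p=\lambda\arcsin\sqrt s\in[\lambda\sqrt s,\,1/2].$$
By the Chernoff bound, their distance is at least $p/2$, except with probability $2e^{-np/8}$. Choose $d_0$ so that $p/2\ge s^{2/3}$ and $\Gamma s\log(e/s)\le p/16$ for all $s\le d_0$. Summing over $s\ge\max(d_*,1/(\Gamma n))$ gives
$$\mathbb P\{W_\ell\text{ does not expand at }x\}\le\exp\{-c(n\lambda^{3L/4}+\sqrt n)\}.\tag{15}$$
The same holds for $W_\ell^\top$.

For a failure at $x^a_{\ell-1}$, apply (5) with the cut $(\ell-2,\ell-1)$. For a failure at $\hat x^a_\ell$, use the cut $(\ell,\ell+1)$. In each case the vector is independent of $W_\ell$ under $\mathbb Q$, so (15) applies. On the tuples being counted, all overlaps at the cut are $O(\delta)$, so $\bar K\le Ce^{Cn\delta^2}$. Sum over $a$ and $\ell\in\mathcal I$, and use (4). ∎

### A.8 Proof of Proposition 8

The case $k=1$ is trivial. Let $\mathcal Z$ be the ratio of the two quantities in the proposition. Take the central cut and write $\mathbb Q=\mathbb Q_{ij}$. We show that, for large $J$ and $\epsilon$ small depending on $J$, every limit point of $\mathcal Z$ along any sequence of profiles is $1+O(\varrho)$. Regular profiles satisfy $m_{\ell-1}m_\ell\ge-1/2$, so Lemma 9 is available.

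**Step 1: a coupling.** Since $K_\ell^a$ depends only on the profile,
$$\mathcal Z=\mathbb E\Big[\prod_{\ell=1}^LR_\ell(Z^*);\ Z^*\text{ is }\epsilon'\text{-orthogonal}\Big],$$
where $Z^*$ is uniform among tuples with the prescribed profiles.

Given any tuple $Z$, produce $Z^*$ as follows. In each $\hat x_\ell^a$, flip a uniformly random set of coordinates of the size needed to reach the prescribed overlap. Choose it among the coordinates agreeing with $x^a_\ell$ if the overlap must decrease, and among the others if it must increase.

If the loops of $Z$ are drawn independently from their one-loop laws $\mathbb Q_{ij}$, then by symmetry $Z^*$ has the required law and is independent of the profiles of $Z$. On regular tuples, the density of $\mathbb Q$ with respect to this product law is $\prod_{\ell\notin(i,j]}R_\ell(Z)$.

Let $\mathcal E$ be the event that the loops of $Z$ are regular and $Z^*$ is $\epsilon'$-orthogonal. For regular $Z$, each vector has at most $\delta n_\ell$ flips. Cross overlaps then move by at most $4\delta$, and types by $O(\delta)$. Thus $\mathbb Q(\mathcal E)\to1$ by Corollary 11. On $\mathcal E$, the tuple $Z$ is $2\epsilon$-orthogonal and all $R_\ell(Z)$ are positive. Consequently
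$$(1-o(1))\,\mathcal Z=\mathbb E_{\mathbb Q}[\Pi e^D;\mathcal E],\qquad\Pi=\prod_{i<\ell\le j}R_\ell(Z),\quad D=\sum_{\ell=1}^L\log\frac{R_\ell(Z^*)}{R_\ell(Z)}.\tag{16}$$

**Step 2: $D$ is negligible.** No flips occur at layers $0$ and $L$. Elsewhere a regular profile has $|m_\ell|\le1-c$, so the flips are sampled from at least $cn$ coordinates.

Perform the flips one loop at a time. The mean change in $\hat x^a_\ell\cdot z$, for a vector $z$ of another loop, is $O(\delta)\,|(\hat x^a_\ell\pm x^a_\ell)\cdot z|$. By (F3), for regular $Z$,
$$|\zeta^*_\ell-\zeta_\ell|\le C\delta|\zeta_\ell|+\sqrt\delta\,U_\ell,\qquad\mathbb E[e^{cU_\ell^2}\mid Z]\le2 .$$
Lemma 9(a) now gives, on $\mathcal E$,
$$|D|\le C(\sqrt\delta+n^{-c})\sum_{\ell=0}^L(1+|\zeta_\ell|^2+U_\ell^2).$$
We have $L(\sqrt\delta+n^{-c})\to0$. By Jensen's inequality over $\ell$ and Corollary 11(b), $(e^D-1)1_{\mathcal E}\to0$ in $L^p(\mathbb Q)$ for every finite $p$.

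**Step 3: $\Pi1_{\mathcal E}$ is bounded in $L^p$ for some $p>1$.** Put $v=(\zeta_\ell)_{i<\ell<j}$ and $w=(\zeta_i,\zeta_j)$. Let $\mathbf q$ be the part of $w$ formed by the overlaps within $\hat X_i$ and within $X_j$. Under $\mathbb Q$, the vector $v$ is independent of the outer layers. Both $v$ and $\mathbf q$ consist of independent blocks of the kind in (F4).

Let $\mathcal G=\prod_{i<\ell\le j}\mathcal G_{\alpha_\ell}(\zeta_{\ell-1},\zeta_\ell)$. Composing the Gaussian transition kernels gives
$$\int\mathcal G\,d\gamma(v)=\mathsf h(\mathbf q)\exp\{O(\varrho)(1+|w|^2)\}.\tag{17}$$
Here $\mathsf h$ is the density, with respect to $\gamma$, of independent centered Gaussians with variances in $[1,\Gamma/(1-\lambda^2)]$. In particular $\mathsf h\le e^{b_0|\mathbf q|^2/2}$, with $b_0<1$ independent of $J$.

The measure $\mathcal G\,d\gamma(v)$ is (17) times a nondegenerate Gaussian law whose mean $\bar v$ is linear in $w$. The Lebesgue density of this law is at most $C_Je^{-2c_J|v-\bar v|^2}$. After decreasing $c_J$, this is at most $C_Je^{-c_J|v|^2+\varrho|w|^2}$. For small $\epsilon$ we can absorb the errors in (6). We obtain, on $\mathcal E$ and for some $b_J<1$,
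$$\Pi\le C_J\,e^{b_J|v|^2/2}\cdot e^{b_0|\mathbf q|^2/2+C\varrho|w|^2}.$$

The two factors are independent given that $Z$ is $2\epsilon$-orthogonal. Fix $p_0>1$ with $p_0^2b_0<1$, and take $p\in(1,p_0)$ with $pb_J<1$. The first factor has bounded $p$-th moment by (F4). For the second, apply Hölder's inequality with exponent $p_0$ on the term in $\mathbf q$. That term is controlled by (F4). The term in $w$ is controlled by Corollary 11(b) once $J$ is large.

**Step 4: the limit.** Pass to a subsequence along which the $\alpha_\ell$ in the cut converge and $(v,w)$ converges in law. In the limit, $v$ is standard Gaussian and independent of $w$, the vector $\mathbf q$ is standard Gaussian, and $\mathbb Ee^{c|w|^2}\le2$.

All overlaps in the cut tend to zero in probability, so $\Pi/\mathcal G\to1$ in probability by (6). By (16), (17) and Steps 2 and 3,
$$\mathcal Z\to\mathbb E\big[\mathsf h(\mathbf q)\,e^{O(\varrho)(1+|w|^2)}\big]=1+O(\varrho).$$
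The last equality follows from Hölder's inequality, since $\mathbb E\,\mathsf h=1$ and $\mathbb E\,\mathsf h^{p_0}\le C$. ∎

### A.9 Proof of Theorem 1

Claim (a) is part of Proposition 6. Call a realized loop *good* if it is regular and expanding, and let $N'_\varsigma$ count the good loops of sign $\varsigma$. Propositions 6 and 7 with $k=1$ give
$$\mathbb E(N_\varsigma-N'_\varsigma)\le e^{-cn\delta^2}.\tag{18}$$

Let $T_k$ be the expected number of tuples of pairwise separated good loops. By Propositions 5(b) and 8,
$$T_k\le(1+\eta)\prod_a\mathbb EN_{\varsigma_a}+e^{-c_\epsilon n}.$$
A $5\delta$-orthogonal tuple is pairwise separated. So Propositions 6, 7 and 8 give
$$T_k\ge(1-\eta)\prod_a\big(\mathbb EN_{\varsigma_a}-e^{-cn\delta^2}\big)-e^{-n\delta^2}.$$
By (a) and (4), the additive errors are negligible. Since $\eta$ is arbitrary,
$$T_k=(1+o(1))\prod_a\mathbb EN_{\varsigma_a}.\tag{19}$$

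It remains to consider loops that are not separated. A realized loop of given sign is determined by any one of its vectors.

- If $\Gamma nd_*\le1$, two non-separated realized loops share a vector up to sign. They then have the same output up to sign, so they are equal or opposite.
- If $\Gamma nd_*>1$, then $t\ge cn^{1/3}$. Counting Hamming balls, each realized loop has at most $CL\exp(CLnd_*)=e^{o(t)}$ non-separated realized partners.

**Claim (b).** When $t\to\infty$, in either case (19) with $k=2$ yields
$$\mathbb E(N'_+)^2\le(1+o(1))(\mathbb EN_+)^2+e^{o(t)}\,\mathbb EN_+=(1+o(1))(\mathbb EN_+)^2 .$$
Chebyshev's inequality and (18) give $N_+/\mathbb EN_+\to1$ in probability. Also $\mathbb EN_-\to0$ by (a).

**Claim (c).** When $t$ is bounded, $nd_*\to0$, so the first case applies. Goodness is preserved by a global sign change. If $k_+$ of the prescribed signs are positive and $k_-$ are negative, then
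$$T_k=2^k\,\mathbb E\big[(N'_+/2)_{k_+}(N'_-/2)_{k_-}\big],$$
where $(\cdot)_k$ is the falling factorial. By (19) and (a), these joint factorial moments converge to $(e^{t_\infty}/2)^{k_+}(e^{-t_\infty}/2)^{k_-}$. The method of moments gives the Poisson limit for $(N'_+/2,N'_-/2)$, and (18) transfers it to $(N_+/2,N_-/2)$. ∎

## B Useful Facts

**(F1)** Marginals of log-concave functions are log-concave (Prékopa (1973)). A probability measure with log-concave density with respect to $\mathcal N(0,S)$ has covariance $\preceq S$ (Brascamp & Lieb (1976)).

**(F2)** Let $g,g'$ be standard Gaussians with correlation $\rho$ and joint density $\phi_\rho$. Then $\partial_\rho\,\mathbb E[\operatorname{sgn}(\beta+g)\operatorname{sgn}(\beta'+g')]=4\phi_\rho(\beta,\beta')$ (Plackett (1954)). The covariance of the two signs therefore has modulus at most $\lambda\arcsin|\rho|$. It equals $\lambda\arcsin\rho$ when $\beta=\beta'=0$.

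**(F3)** A sum of $N$ variables, each in an interval of length one, exceeds its mean by $z\sqrt N$ with probability at most $e^{-2z^2}$. This holds for independent variables and for samples drawn without replacement (Hoeffding (1963)).

**(F4)** Let $V$ be $N^{-1/2}$ times a sum of $N$ i.i.d. bounded centered vectors with identity covariance, and let $b<1$. Then $\sup_N\mathbb E[e^{b|V|^2/2};\,|V|\le\epsilon\sqrt N]<\infty$ for small $\epsilon$. Indeed, fix $b'\in(b,1)$. Bernstein's inequality on a fine finite net of directions gives $\mathbb P\{|V|\ge z\}\le C_{b'}e^{-b'z^2/2}$ for $z\le\epsilon\sqrt N$.
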